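# Fundamental limits of multiclass classification from optimally trained hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many hyperplane decisions are needed to classify a noisy observation of one of $K$ Gaussian class centers in $\mathbb R^d$, when the hyperplanes and the decoder are optimized with full knowledge of the centers. For $\log K\ll d\ll K$ the answer is $(1+o(1))\log K/C$, where $C$ is the information carried by the sign of one noisy coordinate. Random hyperplanes attain this limit, and for $(\log K)^{3/2}\ll d\ll K/\log K$ they also attain the optimal second-order term. Both upper restrictions on $d$ have the right order. We also find the optimal depth of a trained hyperplane decision tree, and show that two rounds of interaction achieve it. The lower bounds rest on a sharp inequality: $N$ adaptively chosen halfspaces never reveal more about a Gaussian signal in Gaussian noise than $N$ orthogonal ones.

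## 1 Introduction

A classifier for many classes can be assembled from agents that each report the side of a hyperplane on which the observation falls. The number of agents is the basic cost of such a system, and one would expect careful training to lower it.

Papageorgiou, Nomula, Ganesh, Jaggi and Parag [1] proposed a model in which this can be tested, with $K$ independent Gaussian class centers and Gaussian observation noise. They showed that $O(\log K)$ orthogonal or random hyperplanes suffice in high dimension, and identified a capacity benchmark $C_{\rm geom}$ for the orthogonal scheme. For optimally chosen hyperplanes in high dimension, their lower bound is the counting bound $\log_2K$. This leaves open the limit of the architecture itself. We prove that no choice of hyperplanes beats the benchmark until the dimension is comparable to the number of classes.

There are two obstacles. Non-orthogonal hyperplanes see correlated noise, so their bits do not form a memoryless channel. Also, trained hyperplanes depend on the centers, so the channel is chosen after the codebook.

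**Output codes and label trees.** Many methods reduce a multiclass problem to binary ones, either in parallel [2, 3] or along a tree [4]. In the Gaussian model, our lower bounds cover every such method with linear base classifiers, however it is trained. Panigrahy [5] observed that signed sums of data points give large-margin hyperplanes when the dimension is large compared with the number of points. We use that construction in our upper bounds.

**Most informative bits.** The Courtade–Kumar conjecture [6], recently proved in [7, 8, 9] among others, says that a coordinate is the most informative single bit on the noisy cube. Its multi-bit analogue is false [10]. In Gaussian space, halfspaces are the best single bits of a given mean, by work of Borell [11] and of Kindler, O'Donnell and Witmer [12]. Optimality of the balanced halfspace is left open in [12] and stated as a conjecture in [13, §9.6.2]. It is our Lemma 2.

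For many bits, the strong data-processing bound [14] is tight for general quantizers but is larger than ours. Closest to our setting, Liu, Peng, Stepin and Tang [15, §5.3] bound the information in an adaptive halfspace transcript linearly in its length, through Fisher information and the log-Sobolev inequality. We need the exact constant, together with the fluctuations around it.

**Further connections.** Our comparison lemma is a conditional version of Borell's theorem, proved with the isoperimetric methods of Bakry and Ledoux [16]. The threshold bounds and the form of the second-order expansion are standard in channel coding [17]. Data-dependent projections of a Gaussian sample onto a fixed number of dimensions are studied by Montanari and Zhou [18]. Lemma 6 has the same scaling in growing dimension, and uses a symmetrization idea of Schechtman [19].

### 1.1 Outline of contributions

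Logarithms are natural unless a base is shown. We write $\gamma$ for standard Gaussian measure, $\Phi$ and $\varphi$ for the normal distribution function and density, and $h$ for binary entropy. The variables $G,G'$ are independent standard normals. For a fixed signal to noise ratio $\rho>0$, put
$$\Lambda(t)=\log\big(2\Phi(\rho t)\big),\qquad \Lambda_0=\Lambda\big(G\operatorname{sign}(\rho G+G')\big),$$
$$C=C(\rho)=\mathbb E\Lambda_0=\log2-\mathbb Eh(\Phi(\rho G)),\qquad V=\operatorname{Var}\Lambda_0 .$$
Thus $C$ is $C_{\rm geom}$ measured in nats.

Section 2 proves that $N$ halfspace queries reveal at most $NC$ nats, with exponential and central limit refinements. Sections 3 and 4 deduce the following values for the least number of trained hyperplanes giving error probability at most $\delta$, as $K\to\infty$.

| Agents | Dimension | Optimal number of decisions |
|---|---|---|
| parallel | $\log K\ll d\ll K$ | $(1+o(1))\log K/C$ |
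| parallel | $(\log K)^{3/2}\ll d\ll K/\log K$ | $\log K/C+\big(\Phi^{-1}(1-\delta)+o(1)\big)\sqrt{V\log K/C^3}$ |
| parallel | $d\gg K$ | $(1+o(1))\log_2K$ |
| sequential | $d=K^{\alpha+o(1)}\gg\log K$, $0\le\alpha\le1$ | $\big((1-\alpha)/C+\alpha/\log2+o(1)\big)\log K$ |

The first two rows are attained by untrained random hyperplanes with the pseudo-ML decoder of [1]. Implied constants may depend on $\rho$ and other fixed parameters, but never on the dimension or the hyperplanes.

## 2 Fixed hyperplanes with noise

### 2.1 Model description

A *hyperplane tree* of depth $N$ is a complete binary tree with an affine halfspace at each internal node. An input moves from node $v$ to the child $v+$ if it lies in the halfspace, and to $v-$ otherwise. A system of $N$ parallel agents is a tree in which nodes of equal depth use the same halfspace.

The inputs reaching $v$ form a convex set $D_v$. We discard nodes for which this set has measure zero. With $z\sim\gamma$, let
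$$f_v(x)=\Pr(\rho x+z\in D_v).$$
This function is positive, and it is log-concave by Prékopa's theorem [20]. When $v$ is understood, we write $q_\pm=f_{v\pm}/f_v$ and $q=q_+$.

Let $X\sim\gamma$ be independent of $z$, and let $v_j$ be the node at depth $j$ reached by $\rho X+z$. A *flow* assigns positive weights $Q_v$ to the nodes, so that the root has weight one and each internal node has the total weight of its children. Given a flow, define
$$\imath_j=\log\frac{f_{v_j}(X)}{Q_{v_j}} .$$

### 2.2 Theoretical results

**Theorem 1.** *The following hold for every hyperplane tree of depth $N$, in every dimension.*

**a)** *$I(X;v_N)\le NC$, with equality for $N$ orthogonal hyperplanes through the origin.*

**b)** *For each $\lambda\in(0,1]$ there is a flow with $\mathbb Ee^{\lambda\imath_j}\le e^{j(\lambda C+3\lambda^2)}$ for all $j\le N$.*

**c)** *For each $\beta\in\mathbb R$ there is a flow with*
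$$\Pr\big(\imath_N>NC+\beta\sqrt{NV}\big)\le\Phi(-\beta)+o(1),$$
*where $o(1)\to0$ as $N\to\infty$, uniformly in the tree and the dimension.*

*Remark.* For $\rho=1$ the variable $\Phi(G)$ is uniform, which gives $C=\log2-\frac12$ and $V=\frac14$. A hyperplane is then worth at most $0.279$ bits. General vector quantizers approach $0.5$ bits of information per output bit [14], so the restriction to halfspaces is essential.

### 2.3 Proofs

Call a probability measure *admissible* if it has a log-concave density with respect to $\gamma$. Every admissible $\nu$ satisfies the Gaussian isoperimetric inequality [16, 21]:
$$\nu(A^r)\ge\Phi\big(\Phi^{-1}(\nu(A))+r\big),$$
where $A^r$ is the closed $r$-neighborhood of $A$. Apply this to the sublevel sets of an $L$-Lipschitz function $g$. It shows that $\psi(t)=\inf\{s:\nu(g\le s)\ge\Phi(t)\}$ satisfies $\psi(t+r)\le\psi(t)+Lr$. Hence
$$\text{under }\nu,\ g\text{ has the law of }\psi(G),\text{ with }\psi\text{ nondecreasing and }L\text{-Lipschitz.}\tag{1}$$

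For $p\in(0,1)$, let
$$q_p^*=\Phi\big(\sqrt{1+\rho^2}\,\Phi^{-1}(p)+\rho G\big),$$
and put $q_0^*=0$, $q_1^*=1$. This variable has mean $p$. It is distributed as $q(X)$ at the root of a tree whose first halfspace has probability $p$.

**Lemma 1.** *Let $v$ be an internal node, let $\nu$ be any admissible measure, and let $p=\mathbb E_\nu q$. For every continuous convex $\Psi$ on $[0,1]$,*
$$\mathbb E_\nu\Psi(q)\le\mathbb E\Psi(q_p^*).$$

*Proof.* If a child of $v$ was discarded, then $q$ is identically $0$ or $1$ and the claim is trivial. Otherwise $0<q<1$.

Let $H$ be the halfspace at $v$. Then $q(x)=\mu_x(H)$, where $\mu_x(dy)\propto\mathbf 1_{D_v}(y)e^{\rho x^\top y}\gamma(dy)$. This measure is admissible because $D_v$ is convex. For a unit vector $e$, use (1) to represent $e^\top y$ under $\mu_x$ as $\psi_0(G)$, and put $t=-\Phi^{-1}(q(x))$. Then
$$\partial_eq(x)=\rho\operatorname{Cov}_{\mu_x}(e^\top y,\mathbf 1_H)\le\rho\operatorname{Cov}(\psi_0(G),\mathbf 1_{G>t})\le\rho\operatorname{Cov}(G,\mathbf 1_{G>t})=\rho\varphi(t).$$
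The first inequality holds because an upper tail maximizes the covariance among events of given probability. The second holds because $G-\psi_0(G)$ is nondecreasing in $G$. Thus $\Phi^{-1}\circ q$ is $\rho$-Lipschitz.

By (1) again, $q$ under $\nu$ has the law of $\tilde q=\Phi(\psi(G))$, with $\psi$ nondecreasing and $\rho$-Lipschitz. The function $\sqrt{1+\rho^2}\,\Phi^{-1}(p)+\rho t-\psi(t)$ is continuous and nondecreasing. It vanishes at some $t_0$, since $\mathbb E\tilde q=\mathbb Eq_p^*$.

Put $r_0=\Phi(\psi(t_0))$. We have $q_p^*\ge\tilde q\ge r_0$ when $G\ge t_0$, and the reverse inequalities otherwise. With $\Psi'$ the right derivative,
$$\Psi(q_p^*)-\Psi(\tilde q)\ge\Psi'(\tilde q)(q_p^*-\tilde q)\ge\Psi'(r_0)(q_p^*-\tilde q).$$
The last expression has mean zero. ∎

**Lemma 2.** *The function $\mathcal I(p)=h(p)-\mathbb Eh(q_p^*)$ is symmetric about $\frac12$ and strictly increasing on $[0,\frac12]$. Its maximum is $\mathcal I(\frac12)=C$.*

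*Proof.* We use the halfspace martingale from Eldan's proof of Borell's theorem [22]. Let $Z_t$ be standard Brownian motion and $b=\Phi^{-1}(p)$. The martingale $\Phi\big((b+Z_t)/\sqrt{1-t}\big)$ starts at $p$, and has the law of $q_p^*$ at time $\rho^2/(1+\rho^2)$. Itô's formula gives
$$\mathcal I(p)=\frac12\int_0^{\rho^2/(1+\rho^2)}\mathbb EJ\Big(\frac{b+Z_t}{\sqrt{1-t}}\Big)\frac{dt}{1-t},\qquad J(r)=\frac{\varphi(r)^2}{\Phi(r)\Phi(-r)}.\tag{2}$$
It is classical that the even function $J$ is strictly decreasing on $[0,\infty)$. Indeed, $(\log J)'(r)=m(r)-m(-r)$, where $m(r)=\mathbb E[G-r\mid G>r]$ has derivative $-\operatorname{Var}(G\mid G>r)<0$. The lemma follows because $|b+Z_t|$ is strictly stochastically increasing in $|b|$. ∎

*Proof of Theorem 1a and 1b.* Fix an internal node $v$ and an admissible $\nu$. Put $p_\pm=\mathbb E_\nu q_\pm$ and $p=p_+$. Draw $x\sim\nu$, then a sign $B$ with probabilities $q_\pm(x)$, and set $\Delta=\log(q_B(x)/p_B)$. Directly from the definition, $\mathbb Ee^{\Delta}\le2$ and $\mathbb Ee^{-\Delta}\le1$. Together with Lemmas 1 and 2, this gives
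$$\mathbb E\Delta=h(p)-\mathbb E_\nu h(q)\le\mathcal I(p)\le C,\qquad \mathbb Ee^{|\Delta|}\le3.\tag{3}$$

For part a, take $\nu\propto f_v\gamma$, the law of $X$ given $v_j=v$. Then $\mathbb E\Delta=I(X;v_{j+1}\mid v_j=v)$, and the chain rule gives the bound. Orthogonal hyperplanes through the origin act on independent coordinates, each contributing $C$.

For part b, take $\nu\propto f_v^{1+\lambda}\gamma$, which is also admissible, and define $Q_{v\pm}=p_\pm Q_v$. Then
$$\sum_\pm Q_{v\pm}^{-\lambda}\int f_{v\pm}^{1+\lambda}d\gamma=\mathbb E[e^{\lambda\Delta}]\;Q_v^{-\lambda}\int f_v^{1+\lambda}d\gamma .$$
Since $e^{\lambda t}\le1+\lambda t+\lambda^2e^{|t|}$, (3) gives $\mathbb Ee^{\lambda\Delta}\le e^{\lambda C+3\lambda^2}$. Sum over the nodes at depth $j$ and use induction. ∎

Part c needs more, because the posterior mean of each increment is controlled but its correlation with the past likelihood is not. We use a Lindeberg argument, applying Lemma 1 to posteriors tilted by a slowly varying function of the likelihood.

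Call a distribution function $F$ *$s$-smooth* if $F'$ is positive and log-concave, $|F''|\le F'/s$, and $|F'''|\le F'/s^2$. Such a function satisfies $F'(r+t)\le e^{|t|/s}F'(r)$.

**Lemma 3.** *For each $\varepsilon>0$ there is $s_0=s_0(\varepsilon,\rho)$ with the following property. Let $F$ be $s$-smooth with $s\ge s_0$, and let $v$ be an internal node. Put $u=\log f_v$, $\nu\propto F'(u)f_v\gamma$ and $p_\pm=\mathbb E_\nu q_\pm$. Then*
$$\sum_\pm\int f_{v\pm}F\Big(\log\frac{f_{v\pm}}{p_\pm}-C\Big)d\gamma\le\int f_v\Big[F(u)+\frac V2F''(u)+\frac{4\varepsilon}sF'(u)\Big]d\gamma .$$

*Proof.* Assume $s\ge2$. For any real $t$, the function $r\mapsto r+\log F'(r+t)$ is concave and nondecreasing. As $u$ is concave, every measure $\nu_t\propto F'(u+t)f_v\gamma$ is admissible. In particular, (3) applies to $\nu=\nu_0$.

Write $p=p_+$ and $w=F''(u)/F'(u)$, so that $|w|\le1/s$. Given $q(x)=r$, the conditional means of $\Delta$ and $(\Delta-C)^2$ are
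$$\kappa_p(r)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p},$$
$$\chi_p(r)=r\Big(\log\frac rp-C\Big)^2+(1-r)\Big(\log\frac{1-r}{1-p}-C\Big)^2.$$
Expand $F$ to second order around $u$ on the left side of the lemma, and divide by $\int f_vF'(u)\,d\gamma$. The remainder is at most $s^{-2}\mathbb E[|\Delta-C|^3e^{|\Delta-C|/s}]$, which is $O(s^{-2})$ by (3). It therefore suffices to prove
$$A:=\mathbb E_\nu\Big[\kappa_p(q)-C+\frac w2\big(\chi_p(q)-V\big)\Big]\le\frac{7\varepsilon}{2s}+O(s^{-2}).\tag{4}$$

We first make three choices that depend only on $\varepsilon$ and $\rho$.

* The function $\chi_{1/2}-V$ is continuous on $[0,1]$, symmetric about $\frac12$, and has mean zero at $q_{1/2}^*$. Choose a polynomial $P$ with the same properties and $\|P-(\chi_{1/2}-V)\|_\infty\le\varepsilon$.
* Choose $t\ge1$ with $|P''|\le8t$ on $[0,1]$.
* The function $R(r)=\mathbb EP(q_r^*)$ is smooth on $(0,1)$ and symmetric, with $R(\frac12)=R'(\frac12)=0$. Choose $\eta\in(0,\frac18)$ so that $|R(r)|$, $|R'(r)|$ and $\|\chi_r-\chi_{1/2}\|_\infty$ are at most $\varepsilon$ whenever $|r-\frac12|\le2\eta$.

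If $|p-\frac12|>\eta$, then (3) gives $A\le\mathcal I(\frac12-\eta)-C+O(1/s)$, which is negative for large $s$.

Suppose now that $|p-\frac12|\le\eta$. The functions $\Psi_\pm=\kappa_p-C\pm P/(2t)$ are uniformly bounded, and they are convex because $\kappa_p''\ge4$. Let
$$\omega_\pm=F'(u\pm t)/F'(u)=1\pm tw+O(s^{-2}).$$
Replacing $\chi_p-V$ by $P$ changes $A$ by at most $\varepsilon/s$. Hence, with $Z_\pm=\mathbb E_\nu\omega_\pm$,
$$A\le\frac12\sum_\pm\mathbb E_\nu[\omega_\pm\Psi_\pm(q)]+\frac\varepsilon s+O(s^{-2})=\frac12\sum_\pm Z_\pm\mathbb E_{\nu_{\pm t}}\Psi_\pm(q)+\frac\varepsilon s+O(s^{-2}).\tag{5}$$

For large $s$ we have $|\omega_\pm-1|\le2t/s$. Thus $|Z_\pm-1|\le2t/s$, and $r_\pm=\mathbb E_{\nu_{\pm t}}q$ satisfies $|r_\pm-p|\le3t/s\le\eta$. Apply Lemma 1 to $\nu_{\pm t}$, and use the identity $\mathbb E\kappa_p(q_r^*)=\mathcal I(r)+\kappa_p(r)$:
$$\mathbb E_{\nu_{\pm t}}\Psi_\pm(q)\le\mathcal I(r_\pm)-C+\kappa_p(r_\pm)\pm\frac{R(r_\pm)}{2t}\le\pm\frac{R(r_\pm)}{2t}+O(s^{-2}).$$
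Finally, $|Z_\pm R(r_\pm)-R(p)|\le5\varepsilon t/s$. The two terms $R(p)$ cancel in (5), leaving (4). ∎

*Proof of Theorem 1c.* Fix $\eta>0$, and put $s=\eta^2\sqrt{NV}$ and $\theta=NC+(\beta-\eta)\sqrt{NV}$. Let $\xi$ be an independent standard logistic variable. Its density $g$ is log-concave and satisfies $|g'|,|g''|\le g\le1$. These properties pass to convolutions, so
$$F_j(r)=\Pr\big(r+(N-j)C+\sqrt{(N-j)V}\,G+s\xi>\theta\big)$$
is $s$-smooth, with $F_j'\le1/s$. By Taylor's theorem,
$$F_j(r)=\mathbb EF_{j+1}(r+C+\sqrt V\,G)=F_{j+1}(r+C)+\frac V2F_{j+1}''(r+C)+O(s^{-3}).$$

Build the flow from the root. At a node $v$ of depth $j$, apply Lemma 3 to $F(r)=F_{j+1}(r+C-\log Q_v)$ and set $Q_{v\pm}=p_\pm Q_v$. Summing over $v$ gives
$$\mathbb EF_{j+1}(\imath_{j+1})\le\mathbb EF_j(\imath_j)+o(s^{-2}),$$
uniformly in $j$ and the tree. Hence $\mathbb EF_N(\imath_N)\le F_0(0)+o(1)$, and
$$\Pr\big(\imath_N>NC+\beta\sqrt{NV}\big)\le\Pr(G+\eta^2\xi>\beta-\eta)+\Pr(\xi\le-1/\eta)+o(1).$$
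Let $\eta\to0$ sufficiently slowly with $N$. ∎

## 3 Trained hyperplanes with noise

### 3.1 Model description

We use the model of [1], rescaled. The centers $x_1,\dots,x_K$ are independent standard Gaussian vectors in $\mathbb R^d$, forming the rows of a matrix $\mathbf X$. The class $a$ is uniform, and the observation is $y=\rho x_a+z$. Given the centers, the best decoder for a tree $T$ succeeds with probability
$$S(\mathbf X;T)=\frac1K\sum_{v\text{ leaf}}\max_kf_v(x_k).$$
Fix an error tolerance $\delta\in(0,1)$.

**Optimally trained hyperplanes.** Let $S_N(\mathbf X)$ be the supremum of $S(\mathbf X;T)$ over all systems of $N$ parallel agents. Let $N_{\rm par}$ be the least $N$ with $\mathbb ES_N(\mathbf X)\ge1-\delta$. The supremum is inside the expectation, so the affine hyperplanes may depend on the centers in any way.

**Random hyperplanes.** Draw independent uniform unit vectors $u_i$ and observe $B_i=\operatorname{sign}(u_i^\top y)$. The pseudo-ML decoder of [1] maximizes the score
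$$\ell_k=\sum_{i=1}^N\Lambda(B_iu_i^\top x_k).$$
Let $N_{\rm rand}$ be the least $N$ for which its error probability is at most $\delta$. Clearly $N_{\rm par}\le N_{\rm rand}$.

**Question 1.** *How much smaller than $N_{\rm rand}$ can $N_{\rm par}$ be?*

### 3.2 Theoretical results

**Theorem 2.** *Fix $\rho>0$ and $\delta\in(0,1)$, and let $K\to\infty$.*

**a) First order.** *If $\log K\ll d\ll K$, then both $N_{\rm par}$ and $N_{\rm rand}$ equal $(1+o(1))\log K/C$.*

**b) Second order.** *If $(\log K)^{3/2}\ll d\ll K/\log K$, then both equal*
$$\frac{\log K}C+\sqrt{\frac{V\log K}{C^3}}\;\Phi^{-1}(1-\delta)+o\big(\sqrt{\log K}\big).$$

*Remarks.* Unrestricted agents need only $\lceil\log_2K\rceil$ bits, since each can find the nearest center and report one bit of its index. The price of linear agents is therefore exactly the factor $\log2/C$, which is about $3.59$ at $\rho=1$.

In [1], pseudo-ML is shown to match ML decoding of the same random hyperplanes when $d\gg N^2$. The proof of part b shows that, from $d\gg N^{3/2}$ up to $d\ll K/\log K$, it matches the best decoder for the best hyperplanes.

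**Theorem 3.** *Fix $\rho>0$ and $\delta\in(0,1)$, and let $K\to\infty$.*

**a)** *If $K/\log K\ll d\le K$, then eventually $N_{\rm par}\le(1-c\sqrt{d/K})\log K/C$, where $c=c(\rho)>0$.*

**b)** *If $d\gg K$, then $N_{\rm par}=(1+o(1))\log_2K$.*

*Remark.* Thus the formula for $N_{\rm par}$ in Theorem 2a fails once $d$ is a fixed fraction of $K$, and that in Theorem 2b fails once $d\gg K/\log K$.

### 3.3 Proofs

All our upper bounds use the following observation. For any scores $\ell_k$ and any $\theta$, the decoder that maximizes the score has error probability at most
$$\Pr(\ell_a\le\theta)+Ke^{-\theta}\max_{b\ne a}\mathbb Ee^{\ell_b}.\tag{6}$$
By symmetry, we may regard $a$ as fixed.

**Lemma 4.** *For random hyperplanes, as $N,d\to\infty$,*
$$\ell_a=NC+\sqrt{NV}\,\zeta_N+O_p(N/\sqrt d),$$
*where $\zeta_N$ converges in law to $G$. Moreover, $\mathbb Ee^{\ell_b}\le2e^{N^2/(2d)}$ for $b\ne a$.*

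*Proof.* Let $\Gamma$ be the Gram matrix of $x_a/\sqrt d$ and $z/\sqrt d$. Then $\eta=\|\Gamma^{1/2}-I_2\|+d^{-1/2}$ is $O_p(d^{-1/2})$. Condition on $x_a,z$ with $\eta\le\frac12$. Writing $u_i=g_i/\|g_i\|$ with $g_i\sim\gamma$, we have
$$(u_i^\top x_a,\;u_i^\top z)=R_i\,(G_i,G_i')\,\Gamma^{1/2}.$$
Here the $G_i,G_i'$ are independent standard normals, and $R_i=\sqrt d/\|g_i\|$ satisfies $\|R_i-1\|_{L^4}=O(d^{-1/2})$.

It follows that $\|u_i^\top x_a-G_i\|_{L^2}=O(\eta)$. Also, $B_i$ differs from $B_i^0=\operatorname{sign}(\rho G_i+G_i')$ only when $(G_i,G_i')$ lies in a double wedge of angle $O(\eta)$. That event is independent of the length of $(G_i,G_i')$. Since $|\Lambda'(t)|=O(1+|t|)$, we get
$$\mathbb E\big|\Lambda(B_iu_i^\top x_a)-\Lambda(B_i^0G_i)\big|=O(\eta).$$
The variables $\Lambda(B_i^0G_i)$ are independent copies of $\Lambda_0$, so the central limit theorem gives the first claim.

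For the second, condition on $x_b$ and $y$, and let $t$ be the cosine of the angle between them. We have
$$e^{\Lambda(B_iu_i^\top x_b)}=1+\operatorname{sign}(u_i^\top y)\big(2\Phi(\rho u_i^\top x_b)-1\big).$$
If $y$ is replaced by its projection onto $x_b^\perp$, the last product has mean zero, by reflection in $x_b^\perp$. This replacement changes the sign with probability $\arcsin|t|/\pi\le|t|/2$. So the conditional mean of $e^{\ell_b}$ is at most $(1+|t|)^N\le e^{N|t|}$. Finally, $t$ is distributed as a coordinate of a uniform unit vector, so $\mathbb Ee^{\pm Nt}\le e^{N^2/(2d)}$. ∎

The next two lemmas control the effect of training.

**Lemma 5.** *For $\varepsilon\in(0,1)$ there is a family $\mathcal H_\varepsilon$ of at most $(3/\varepsilon)^{5n}$ halfspaces in $\mathbb R^n$ with the following property. For each halfspace $H$, some $H'\in\mathcal H_\varepsilon$ satisfies*
$$\Pr(\rho x+z\in H\triangle H')\le\varepsilon\big(2+\sqrt n+\rho\|x\|\big)\quad\text{for all }x.$$

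*Proof.* Write $H=\{u^\top y>b\}$ with $\|u\|=1$. Truncate $b$ to $[-1/\varepsilon,1/\varepsilon]$, then round $u$ and $b$ to nets of mesh $\varepsilon^2$. A point $y$ changes side only if $\|y\|\ge1/\varepsilon$, or if $u^\top y$ is within $2\varepsilon$ of the truncated $b$. For $y=\rho x+z$, these events have probabilities at most $\varepsilon(\rho\|x\|+\sqrt n)$ and $2\varepsilon$. ∎

Below, $\mathbf M$ is a standard Gaussian $K\times N$ matrix, $N\le d$, and $W$ ranges over the $d\times N$ matrices with orthonormal columns.

**Lemma 6.** *Let $g:\mathbb R^{K\times N}\to\mathbb R$ be $1$-Lipschitz in Frobenius norm and invariant under right multiplication by orthogonal matrices. Then*
$$\mathbb E\sup_Wg(\mathbf XW)\le\mathbb Eg(\mathbf M)+O(\sqrt{Nd}).$$

*Proof.* The variable $g(\mathbf XW)$ depends only on the column space of $W$, and has mean $\mathbb Eg(\mathbf M)$. Give the subspaces the metric $\|WW^\top-W'W'^\top\|_{\rm op}$, which is the sine of the largest principal angle.

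For two subspaces with principal angles $\theta_i$, choose bases with $W^\top W'=\operatorname{diag}(\cos\theta_i)$, and put $W_\pm=(W\pm W')/2$. Then $W_+^\top W_-=0$, so $\mathbf XW_+$ and $\mathbf XW_-$ are independent. Given $\mathbf XW_+$, the increment
$$g(\mathbf XW)-g(\mathbf XW')=g(\mathbf XW_++\mathbf XW_-)-g(\mathbf XW_+-\mathbf XW_-)$$
has mean zero by symmetry. It is also a $2\|W_-\|_{\rm op}$-Lipschitz function of a standard Gaussian matrix. Since $\|W_-\|_{\rm op}=\max_i\sin(\theta_i/2)\le\max_i\sin\theta_i$, Gaussian concentration shows that the increments are sub-Gaussian in our metric.

The diameter is at most one. A volume argument in the operator-norm ball bounds the $\varepsilon$-covering number by $(5/\varepsilon)^{Nd}$. Dudley's inequality [23, Theorem 8.1.3] bounds the expected centered supremum by a constant times $\int_0^1\sqrt{Nd\log(5/\varepsilon)}\,d\varepsilon$. ∎

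*Proof of Theorem 2.* Throughout, $N=\Theta(\log K)$, so $N\le d$ for large $K$.

**Reduction to fixed hyperplanes.** The normals of any $N$ hyperplanes lie in the column space of some $W$, and the answers depend only on $W^\top y$. Therefore
$$S_N(\mathbf X)=\sup_WS_N(\mathbf XW).\tag{7}$$
Moving one center by distance $r$ changes the law of its observation by at most $\rho r$ in total variation. So $S(\cdot\,;T)$ and $S_N$ are $\rho/\sqrt K$-Lipschitz in Frobenius norm. The function $S_N$ is also orthogonally invariant.

In dimension $N$, replace each halfspace by its approximation in $\mathcal H_{1/K}$. This changes $\mathbb ES_N(\mathbf M)$ by $O(N^{3/2}/K)$ and leaves at most $(3K)^{5N^2}$ systems $T$. Each $S(\mathbf M;T)$ is sub-Gaussian about its mean with variance parameter $\rho^2/K$. The maximal inequality then gives, for large $K$,
$$\mathbb ES_N(\mathbf M)\le\sup_T\mathbb ES(\mathbf M;T)+K^{-1/3}.\tag{8}$$
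For a fixed $T$, any flow and any $\theta$,
$$\max_kf_v(x_k)\le e^\theta Q_v+\sum_kf_v(x_k)\mathbf 1\{f_v(x_k)>e^\theta Q_v\}.$$
Summing over the leaves and taking expectations,
$$\mathbb ES(\mathbf M;T)\le e^\theta/K+\Pr(\imath_N>\theta).\tag{9}$$

**Part b.** Fix $\beta$ and take $N=\lfloor\log K/C+\beta\sqrt{V\log K/C^3}\rfloor$, so that
$$\log K=NC-(\beta+o(1))\sqrt{NV}.$$
For $\varepsilon>0$, use (9) and Theorem 1c with $\theta=NC-(\beta+\varepsilon)\sqrt{NV}$. Combining this with (7), (8) and Lemma 6 gives
$$\mathbb ES_N(\mathbf X)\le\Phi(\beta+\varepsilon)+O(\sqrt{Nd/K})+o(1).$$
As $Nd=o(K)$, the optimal success probability is at most $\Phi(\beta)+o(1)$.

For random hyperplanes, use (6) and Lemma 4 with $\theta=\log K+N^2/(2d)+\log N$. Both $N^2/d$ and $N/\sqrt d$ are $o(\sqrt N)$, so the success probability is at least $\Phi(\beta)-o(1)$. Since $S_N$ is nondecreasing in $N$, part b follows by taking $\beta$ on either side of $\Phi^{-1}(1-\delta)$.

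**Part a.** Fix $\varepsilon\in(0,1)$. For $N=\lceil(1+\varepsilon)\log K/C\rceil$, the same use of (6) shows that random hyperplanes have vanishing error, because $N^2/d=o(N)$.

Now take $N=\lfloor(1-\varepsilon)\log K/C\rfloor$, $\theta=(1-\varepsilon/2)\log K$ and $\lambda=\varepsilon C/12$. Theorem 1b and Markov's inequality give $\Pr(\imath_N>\theta)\le K^{-\lambda\varepsilon/4}$. By (8) and (9), there is $c>0$ such that the closed, orthogonally invariant set
$$\mathcal A=\{M\in\mathbb R^{K\times N}:S_N(M)\le K^{-c}\}$$
has Gaussian measure at least $\frac12$ for large $K$. Let $g$ be the Frobenius distance to $\mathcal A$. Isoperimetry gives $\mathbb Eg(\mathbf M)\le1$, so Lemma 6 gives $\sup_Wg(\mathbf XW)=O_p(\sqrt{Nd})$.

Consider any matrix of centers $M$, and a nearest point $M'\in\mathcal A$. The relative entropy between the laws of $(a,y)$ under $M$ and $M'$ is $\rho^2g(M)^2/(2K)$. A classifier with success probability $s$ under $M$ succeeds with probability at most $K^{-c}$ under $M'$. Data processing therefore gives
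$$s\,c\log K-\log2\le\rho^2g(M)^2/(2K).$$
Taking $M=\mathbf XW$ and using (7),
$$S_N(\mathbf X)=O_p\Big(\frac1{\log K}+\frac dK\Big)=o_p(1).$$
Hence $N_{\rm par}>N$ for large $K$. ∎

The next lemma combines the signed-sum hyperplanes of [5] with an error-correcting code.

**Lemma 7.** *Fix $\varepsilon>0$. For $L\ge2$ independent standard Gaussian centers in $\mathbb R^m$, there is a scheme with $\lceil(1+\varepsilon)\log_2L\rceil$ trained parallel agents whose error probability is $O(L/m)$ for each class.*

*Proof.* Let $n=\lceil(1+\varepsilon)\log_2L\rceil$. The Gilbert–Varshamov bound gives $\eta=\eta(\varepsilon)>0$ and words $s_1,\dots,s_L\in\{\pm1\}^n$ at pairwise distance greater than $\eta n$. Use the hyperplanes through the origin with normals $u_i=\sum_ks_{k,i}x_k$.

The variable $s_{a,i}u_i^\top y$ has mean $\rho m$ and variance at most $2(1+\rho^2)Lm$. By Chebyshev's inequality, each reported bit differs from $s_{a,i}$ with probability $O(L/m)$. Hamming decoding fails only if at least $\eta n/2$ bits differ, which has probability $O(L/m)$ by Markov's inequality. ∎

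*Proof of Theorem 3.* Part b follows from Lemma 7 and the counting bound $S(\mathbf X;T)\le2^N/K$.

For part a, let $N=\lfloor(1-c\sqrt{d/K})\log K/C\rfloor$ with $c<\frac12$. Use hyperplanes through the origin whose normals, the columns of $W$, are the top $N$ eigenvectors of $\mathbf X^\top\mathbf X$. Let $\Sigma=\operatorname{diag}(\sigma_i)$ contain the corresponding singular values of $\mathbf X$.

Along any subsequence where $d/K$ converges, the empirical spectral distribution of $(\mathbf X^\top\mathbf X-KI_d)/\sqrt{Kd}$ converges to a law with positive mass on $(1,\infty)$. This is the Marchenko–Pastur law [24] when the limit of $d/K$ is positive, and the semicircle law [25] when it is zero. Since $N=o(d)$, and by the standard bound on the largest singular value [23], with probability tending to one
$$K+\sqrt{Kd}\le\sigma_i^2\le9K\qquad(i\le N).$$

By rotational invariance, $\mathbf XW$ has the law of $\mathbf M(\mathbf M^\top\mathbf M)^{-1/2}\Sigma$, with $\mathbf M$ independent of $\Sigma$. The singular values of $\mathbf M$ are $\sqrt K+O_p(\sqrt N)$. So this matrix is within Frobenius distance $O_p(N)$ of $\mathbf M\Sigma/\sqrt K$, and replacing one by the other changes the success probability by $o_p(1)$.

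Given $\Sigma$, we now have independent coordinates with signal to noise ratios $\rho_i=\rho\sigma_i/\sqrt K$. Use the scores $\ell_k=\sum_i\log(2\Phi(\rho_iB_i\mathbf M_{ki}))$. Then $\mathbb Ee^{\ell_b}=1$ for $b\ne a$, while $\ell_a$ has variance $O(N)$ and mean $\sum_iC(\rho_i)$.

By (2), $C(\cdot)$ has a positive continuous derivative. The mean is thus at least $NC(1+c_1\sqrt{d/K})$ for some $c_1(\rho)>0$. For small $c$ it exceeds $\log K$ by a positive multiple of $\sqrt{d/K}\log K$, which is much larger than $\sqrt N$. Apply (6) with $\theta$ halfway between the mean and $\log K$, and use Chebyshev's inequality. ∎

## 4 Sequential hyperplanes with noise

### 4.1 Model description

Now let each agent choose its hyperplane after hearing the earlier answers. Define $N_{\rm seq}$ as the least $N$ with $\mathbb E\sup_TS(\mathbf X;T)\ge1-\delta$, where the supremum is over all hyperplane trees of depth $N$. Such a tree has $2^N-1$ trained hyperplanes, so the reduction (7) is no longer available.

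**Question 2.** *How much does interaction reduce the number of decisions?*

### 4.2 Theoretical results

**Theorem 4.** *Fix $\rho>0$, $\delta\in(0,1)$ and $\alpha\in[0,1]$. If $K\to\infty$, $d=K^{\alpha+o(1)}$ and $d\gg\log K$, then*
$$N_{\rm seq}=\Big(\frac{1-\alpha}C+\frac\alpha{\log2}+o(1)\Big)\log K.$$
*This value is attained with two rounds of parallel agents.*

*Remarks.* For $0<\alpha<1$, training alone gains nothing to first order, by Theorem 2. Interaction alone gains nothing either, since (9) and Theorem 1b hold for every fixed tree. Together they save a constant fraction of the decisions.

The lower bound also covers richer agents. A $b$-bit interval quantizer of a linear projection is a tree of depth $b$. A feed-forward network with $N$ ReLU or threshold units in total, and thresholded outputs, is simulated by a tree of depth $N$. This is because each pre-activation is affine once the signs of the earlier ones are known.

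### 4.3 Proofs

For a set $D$, write $f_D(x)=\Pr(\rho x+z\in D)$.

**Lemma 8.** *Let $d\le K$ and $n=\Theta(\log K)$. With probability tending to one, every intersection $D$ of at most $n$ halfspaces and every $t\ge n^{-n}$ satisfy*
$$\#\{k:f_D(x_k)>t\}\le2K\gamma\{f_D>t/8\}+d(\log K)^3.$$

*Proof.* We may assume $t\le1$. With probability tending to one, all centers lie in the ball $\mathcal B$ of radius $K$. Apply Lemma 5 in $\mathbb R^d$ with $\varepsilon=n^{-n}K^{-3}$. For large $K$, each $D$ has an approximation $D'$, an intersection of at most $n$ members of $\mathcal H_\varepsilon$, with $|f_D-f_{D'}|\le t/8$ on $\mathcal B$. Choose a power of two $t'\in(t/4,t/2]$. Then
$$\mathcal B\cap\{f_D>t\}\ \subseteq\ A:=\mathcal B\cap\{f_{D'}>t'\}\ \subseteq\ \{f_D>t/8\}.$$
There are $\exp\big(O(d(\log K)^2\log\log K)\big)$ possible sets $A$. The number $Z$ of centers in a given $A$ is binomial, so $\mathbb Ee^Z\le e^{2K\gamma(A)}$. Hence $Z>2K\gamma(A)+d(\log K)^3$ has probability at most $e^{-d(\log K)^3}$. A union bound finishes the proof. ∎

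*Proof of Theorem 4.* **Upper bound.** Fix $\varepsilon>0$. In the first round, observe the signs $B_i$ of the first $n=\lceil(1-\alpha+\varepsilon)\log K/C\rceil$ coordinates of $y$. Keep the
$$L=\min\{K,\lfloor d/\log K\rfloor\}=K^{\alpha+o(1)}$$
classes with the largest scores $\ell_k=\sum_{i\le n}\Lambda(B_ix_{k,i})$.

Put $\theta=(1-\alpha+\varepsilon/2)\log K$. By the law of large numbers, $\ell_a>\theta$ with probability tending to one. Since $\mathbb Ee^{\ell_b}=1$ for $b\ne a$, the expected number of wrong classes scoring above $\theta$ is at most $K^{\alpha-\varepsilon/2}=o(L)$. So the list contains $a$ with probability tending to one.

The remaining $d-n\sim d$ coordinates of the centers and the noise are independent of the list and of $a$. In the second round, apply Lemma 7 to the list in these coordinates. This uses $\lceil(1+\varepsilon)\log_2L\rceil$ decisions and has error $O(L/d)=o(1)$. Let $\varepsilon\to0$.

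**Lower bound.** For $\alpha=1$ the counting bound suffices. For $\alpha<1$, fix $0<\varepsilon<(1-\alpha)/2$ and put
$$n=\lfloor(1-\alpha-2\varepsilon)\log K/C\rfloor,\qquad n'=\lfloor\alpha\log_2K\rfloor,\qquad\tau=K^{1-\alpha-\varepsilon}.$$
Fix centers satisfying Lemma 8. We show that all trees of depth $n+n'$ have success probability $o(1)$, uniformly.

Given such a tree, take the flow from Theorem 1b with $\lambda=\varepsilon C/6$. Write $|v|$ for the depth of $v$, and define thresholds down to depth $n$ by
$$t_{\rm root}=\tau,\qquad t_{v\pm}=t_v\max\{Q_{v\pm}/Q_v,\ 1/n\}.$$
They satisfy
$$t_v\ge\max\{\tau Q_v,\ n^{-n}\},\qquad\sum_{|v|=j}t_v\le(1+1/n)^j\tau\le e\tau.\tag{10}$$

Say that class $k$ *exits* at $v$ if $|v|\le n$ and $f_v(x_k)>t_v$, while no proper ancestor of $v$ has this property. No class exits at the root, since $\tau>1$. If $k$ exits at a node $v$ with parent $v'$, then
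$$f_v(x_k)\le f_{v'}(x_k)\le t_{v'}\le nt_v .$$
By Lemma 8, the probability that $y$ passes through a node at which its own class exits is at most
$$\sum_{1\le|v|\le n}\frac{nt_v}K\,\#\{k:f_v(x_k)>t_v\}\le n\sum_{1\le|v|\le n}t_v\Big(2\gamma\{f_v>t_v/8\}+\frac{d(\log K)^3}K\Big).\tag{11}$$
For each $j\le n$, Markov's inequality, (10) and Theorem 1b give
$$\sum_{|v|=j}t_v\,\gamma\{f_v>t_v/8\}\le64\sum_{|v|=j}t_v^{-\lambda}\int f_v^{1+\lambda}d\gamma\le64\,\tau^{-\lambda}e^{n(\lambda C+3\lambda^2)}\le64K^{-\lambda\varepsilon/2}.$$
Hence (11) is at most
$$n^2\big(128K^{-\lambda\varepsilon/2}+e\tau d(\log K)^3/K\big),$$
which tends to zero because $\tau d/K=K^{-\varepsilon+o(1)}$.

It remains to bound the probability of a correct decision without an exit. Consider a leaf that outputs class $k$, and let $v$ be its ancestor at depth $n$. If $k$ does not exit along this path, the leaf contributes at most $f_v(x_k)/K\le t_v/K$. At most $2^{n'}$ leaves descend from each such $v$. By (10), the total contribution is at most $2^{n'}e\tau/K\le eK^{-\varepsilon}$.

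Thus $N_{\rm seq}>n+n'$ for large $K$. Let $\varepsilon\to0$. ∎

## 5 Concluding remarks

In the noisy model of [1], the random hyperplane classifier is asymptotically optimal among all parallel systems of linear agents whenever $\log K\ll d\ll K$. Training begins to affect the second-order term at $d$ of order $K/\log K$, and the leading term at $d$ of order $K$. With interaction, training helps as soon as $d$ is a positive power of $K$, and a second round captures the whole first-order gain. Since the lower bounds give the designer the exact centers, they also hold when the centers must be estimated from samples.

Two regimes remain undetermined. When $d/K$ tends to a positive constant, Theorem 3 shows that training helps parallel agents but does not identify the optimal constant. When $d<\log K/C$, the required number of hyperplanes exceeds the dimension to first order, so they cannot all be orthogonal, and we do not know the optimal arrangement.
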